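# Sharp Orders of Closeness of Solutions for Singularly Perturbed Systems via Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz singularly perturbed systems whose boundary-layer solutions converge exponentially to a compact set, on which the slow vector field has a Lipschitz average that is approached at a rate $\gamma(s)$. Over a finite time interval, the fast state is within $\mathcal O(\varepsilon)$ of that set after a transient. The slow state is within $\mathcal O(\varepsilon+\omega(\varepsilon))$ of the averaged solution, where $\omega$ is defined by the almost invariant measures of the boundary layer. If sufficiently large integrable inputs are allowed and the attracting set lies uniformly inside the domain, $\omega$ is the worst-case error of each individual system, up to constant factors and $\mathcal O(\varepsilon)$. For systems without inputs we find the optimal rate in terms of $\gamma$ and the sensitivity of the boundary layer, under mild regularity conditions on these two functions. For a limit cycle in the interior of the domain the error is $\mathcal O(\varepsilon)$, with no differentiability required. In general no power of $\varepsilon$ is available: we give a real analytic system with $\gamma(s)=2\pi/s$ whose error is asymptotic to $\pi t/\ln(1/\varepsilon)$.

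## I. Introduction

A system with two time scales is usually analyzed through its reduced and boundary-layer systems. When the boundary layer does not settle at an equilibrium, the reduced system is obtained by averaging. Pontryagin and Rodygin [3] treated smooth systems with a hyperbolic stable limit cycle, for which the error is $\mathcal O(\varepsilon)$. General fast dynamics were studied by Artstein and Vigodner [4] through invariant measures, by Grammel [5] and Gaitsgory and Leizarowitz [6] through finite-time averages, and by Teel, Moreau and Nešić [7] in the presence of inputs. Qualitative tracking of attractors is treated in [8]. Rates are also known in other settings, such as scalar periodic homogenization [9] and chaotic skew products with random initial data [10].

Deghat, Ahmadizadeh, Nešić and Manzie [1] studied the order of the error for Lipschitz systems whose boundary layer converges exponentially to a bounded set. Their journal paper [2] adds practical exponential stability. If averages of length $s$ converge at rate $\gamma(s)$, the bound in [1, Theorem 1] contains a term $\gamma(S_\varepsilon)$ with $S_\varepsilon$ of order $\ln\ln(1/\varepsilon)$. The order $\mathcal O(\sqrt\varepsilon)$ is obtained there when $\gamma$ decays doubly exponentially. That condition forces the slow vector field at $\varepsilon=0$ to be independent of the fast state (Remark 2), and the limit cycle example of [1] does not meet it. This leaves open the order of the error for coupled systems.

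This paper determines that order under Assumptions 1–3 below, which are weaker than those of [1].

- Theorem 1 improves the fast-state estimate to $\mathcal O(\varepsilon)$ and bounds the slow error by a modulus $\omega$. When inputs are allowed and the attracting set is uniformly interior, this bound is exact for every system, up to constants and $\mathcal O(\varepsilon)$.
- Theorem 2 gives explicit rates, including $\mathcal O(\varepsilon)$ under the decay condition of [1]. Theorem 4 shows that the general rate is attained without inputs, for every sufficiently regular convergence rate and sensitivity.
- Theorem 3 gives a criterion for $\omega(\varepsilon)=\mathcal O(\varepsilon)$, which is also necessary under a recurrence condition. It extends the first-order estimate for interior limit cycles to Lipschitz systems.
- Theorem 5 shows that the order $\sqrt\varepsilon$ does not extend to $\gamma(s)=\mathcal O(1/s)$, even for real analytic systems.

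The upper bound in Theorem 2 uses the classical truncated corrector of averaging theory [11], and averaging windows of logarithmic length are also standard; see e.g. [6], [9]. What is new about these rates is their optimality. The modulus $\omega$ is a quantitative form of the invariant measure approach of [4]. Related Wasserstein estimates for perturbed rotations appear in [12].

*Notation:*

- $\|z\|_\eta$ is the Euclidean distance from $z$ to the set $\eta$. Product spaces carry the sum of the norms, and $\operatorname{Lip}u$ is the Lipschitz constant of $u$.
- $C,c>0$ are constants that may change from line to line. They may depend on the system, the horizon $T$ and the input bound $b$, but not on $\varepsilon$ or on the solution.
- $A\asymp B$ means $cB\le A\le CB$ for all small $\varepsilon$.

## II. Preliminaries

We study the system
$$\dot x=f(x,z,\varepsilon)+v(t),\qquad \varepsilon\dot z=g(x,z,\varepsilon)+\varepsilon w(t),\tag{1}$$
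where $x\in\mathbb R^n$, $z\in\mathbb R^m$, $0<\varepsilon\le\varepsilon_1$, and $v,w$ are integrable inputs. The *unforced* case $v=w=0$ is the system of [1]. The boundary-layer system is
$$dz_b/d\tau=g(x,z_b,0),\qquad z_b(0)=z,\tag{2}$$
with $x$ frozen. Its solution is denoted by $\phi(\tau,x,z)$, and we put $\Phi_\tau(x,z)=(x,\phi(\tau,x,z))$ and $\Phi=\Phi_1$. Let $X\subset\mathbb R^n$ be a closed ball, $M\subset\mathbb R^m$ a compact set, $K=X\times M$ and $D=\operatorname{diam}K$.

**Assumption 1 (Lipschitz continuity and invariance).** On $K\times[0,\varepsilon_1]$, the functions $f$ and $g$ are Lipschitz with constant $L>0$, and $\|f\|\le P$. The set $M$ is forward invariant for (2) for every $x\in X$.

**Assumption 2 (Exponential attraction).** There are nonempty compact sets $\eta(x)\subset M$ and constants $r_y\geq1$, $\beta_y>0$ such that
$$\|\phi(\tau,x,z)\|_{\eta(x)}\le r_ye^{-\beta_y\tau}\|z\|_{\eta(x)},\qquad (x,z)\in K,\ \tau\ge0.$$

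**Assumption 3 (Average).** There are a globally Lipschitz map $f_{av}$ and a nonincreasing function $\gamma:[1,\infty)\to(0,\infty)$ tending to zero such that $h(x,z):=f(x,z,0)-f_{av}(x)$ satisfies
$$\Big\|\frac1s\int_0^sh(\Phi_\tau p)\,d\tau\Big\|\le\gamma(s)\tag{3}$$
for all $s\ge1$ and all $p=(x,z)$ with $x\in X$, $z\in\eta(x)$.

**Remark 1.** In [1], the bound (3) is required for all $z\in M$. We require it only on $\eta(x)$, and we assume no continuity of $x\mapsto\eta(x)$. The choice $\eta(x)=M$ always satisfies Assumption 2.

The reduced system is
$$\dot x_{av}=f_{av}(x_{av})+v(t),\qquad x_{av}(0)=x(0).\tag{4}$$
Fix $T>0$ and $b\ge0$. A solution of (1) is *admissible* if it stays in $K$ on $[0,T]$ and $\int_0^T(\|v\|+\|w\|)\,dt\le b$. If $K$ is forward invariant, as in [1], every unforced solution starting in $K$ is admissible. Define
$$\operatorname{Err}(\varepsilon)=\sup\ \max_{0\le t\le T}\|x(t)-x_{av}(t)\|,$$
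where the supremum is over admissible solutions.

Let $\Gamma$ be the closure of $\{(x,z):x\in X,\ z\in\eta(x)\}$. By Gronwall's inequality, $\Phi_\tau$ is $e^{L\tau}$-Lipschitz on $K$. Assumption 2 and continuity show that $\Gamma$ is forward invariant, and (3) extends to all of $\Gamma$.

## III. Main result

Put $H(p)=\int_0^1h(\Phi_sp)\,ds$. The *defect* of a Borel probability measure $\mu$ on $\Gamma$ is
$$\operatorname{def}(\mu)=\sup_{\operatorname{Lip}u\le1}\int(u\circ\Phi-u)\,d\mu .$$
By the Kantorovich–Rubinstein theorem [13], it equals the minimum of $\mathbb E\|p-p'\|$ over random pairs $(p,p')$ whose marginals are $\Phi_*\mu$ and $\mu$. Define
$$\omega(\varepsilon)=\max\Big\{\Big\|\int H\,d\mu\Big\|:\ \operatorname{def}(\mu)\le\varepsilon\Big\}.\tag{5}$$
The constraint set is weakly compact, and it contains a $\Phi$-invariant measure by the Krylov–Bogolyubov theorem. Integrating (3) and letting $s\to\infty$ through the integers gives
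$$\int H\,d\nu=0\quad\text{for every $\Phi$-invariant probability measure $\nu$ on $\Gamma$}.\tag{6}$$

A *chain* is a finite sequence $p_0,p_1,\dots$ in $\Gamma$. Its *total jump* is $J=\sum_k\|p_{k+1}-\Phi p_k\|$, summed over consecutive pairs. The following three lemmas are proved in the Appendix.

**Lemma 1.** Under Assumptions 1–3, $\omega$ is nondecreasing and $\omega(a\varepsilon)\le a\,\omega(\varepsilon)$ for $a\ge1$. For a chain with $N$ points and any real $N'\ge N$,
$$\Big\|\sum_{k<N}H(p_k)\Big\|\le N'\,\omega\Big(\frac{J+D}{N'}\Big).\tag{7}$$

**Lemma 2.** Let Assumptions 1 and 2 hold. Given an admissible solution, put $p(\tau)=(x(\varepsilon\tau),z(\varepsilon\tau))$ and $N=\lfloor T/\varepsilon\rfloor$. There is a chain $p_0,\dots,p_N$, in which $p_k$ has slow component $x(\varepsilon k)$, such that
$$J\le C,\qquad \sum_{k<N}\max_{0\le s\le1}\|p(k+s)-\Phi_sp_k\|\le C.\tag{8}$$
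If the solution is unforced, then for $0\le t\le T$,
$$\|z(t)\|_{\eta(x(t))}\le Ce^{-ct/\varepsilon}\|z(0)\|_{\eta(x(t))}+C\varepsilon .\tag{9}$$

**Lemma 3.** Let Assumptions 1 and 2 hold, and let each $\eta(x)$ be a nonconstant periodic orbit of (2) in the interior of $M$. Then $x\mapsto\eta(x)$ is Lipschitz in the Hausdorff metric, and the least period $\Pi(x)$ is positive and Lipschitz on $X$.

**Theorem 1 (Closeness of solutions over a finite time).** Let Assumptions 1–3 hold.

(i) The slow error satisfies $\operatorname{Err}(\varepsilon)\le C(\varepsilon+\omega(\varepsilon))$.

(ii) Every unforced admissible solution satisfies (9). In particular, for small $\varepsilon$ and $C\varepsilon\ln(1/\varepsilon)\le t\le T$,
$$\Big|\,\|z(t)\|_{\eta(x(t))}-\|\phi(t/\varepsilon,x(0),z(0))\|_{\eta(x(0))}\Big|\le C\varepsilon .$$

(iii) Suppose that $b>(P+L)T$ and that, for some $\rho>0$, the set $M$ contains the $\rho$-neighborhood of every $\eta(x)$. Then
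$$\varepsilon+\operatorname{Err}(\varepsilon)\asymp\varepsilon+\omega(\varepsilon).$$

*Proof.* (i) Put $I(t)=\int_0^th(x(s),z(s))\,ds$. Subtracting (4) from (1) gives
$$x(t)-x_{av}(t)=I(t)+\int_0^t\big(f_{av}(x)-f_{av}(x_{av})\big)ds+R(t),\qquad\|R(t)\|\le LT\varepsilon.\tag{10}$$
Since $h$ is bounded and Lipschitz on $K$, (8) yields
$$\Big\|I(t)-\varepsilon\sum_{k<\lfloor t/\varepsilon\rfloor}H(p_k)\Big\|\le C\varepsilon .$$
Lemma 1 with $N'=T/\varepsilon$ then gives $\|I(t)\|\le C\varepsilon+T\omega(C\varepsilon)\le C(\varepsilon+\omega(\varepsilon))$. Gronwall's inequality applied to (10) proves (i).

(ii) By (9) and Assumption 2, both distances are $\mathcal O(\varepsilon)$ on the stated interval.

(iii) By (i), it suffices to prove $\omega(\varepsilon)\le C(\varepsilon+\operatorname{Err}(\varepsilon))$. Decrease $\rho$ so that $(P+L)T+(1+L)\rho\le b$. Let $\varepsilon\le T$ and $N=\lfloor T/\varepsilon\rfloor$, so that $\varepsilon N\ge T/2$. Let $Q$ be the maximum of $\|\sum_kH(p_k)\|$ over chains with at most $N$ points and $J\le\rho$.

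We first bound $Q$ from below. Take any chain with $N$ points, and start a new block whenever the next jump would raise the total jump of the current block above $\rho$. Each completed block and the jump that follows it contribute more than $\rho$ to $J$. Hence there are at most $1+J/\rho$ blocks, and
$$\Big\|\sum_{k<N}H(p_k)\Big\|\le(1+J/\rho)\,Q.\tag{11}$$
Let $\mu$ attain (5). Disintegrate an optimal coupling of $\Phi_*\mu$ and $\mu$ with respect to its first coordinate, obtaining a kernel $\mathcal P$. Draw $p_0$ from $\mu$, and draw $p_{k+1}$ from $\mathcal P(\Phi p_k,\cdot)$. Every $p_k$ then has law $\mu$, and $\mathbb EJ\le N\varepsilon\le T$. Taking expectations in (11) gives $N\omega(\varepsilon)\le(1+T/\rho)Q$. Thus $\varepsilon Q\ge c\,\omega(\varepsilon)$.

Next we turn a chain attaining $Q$ into a solution. Suppose it has $N_0\le N$ points, and continue it indefinitely with zero jumps. Put $j_k=p_{k+1}-\Phi p_k$ and
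$$p(k+s)=\Phi_sp_k+s\,j_k,\qquad0\le s\le1 .$$
This path is continuous and piecewise $C^1$. It stays in $K$, because $X$ is convex and $\|j_k\|\le\rho$. Set $(x(t),z(t))=p(t/\varepsilon)$ and define $v,w$ by (1). For $t/\varepsilon\in(k,k+1)$,
$$\varepsilon(\|v(t)\|+\|w(t)\|)\le\varepsilon(P+L)+(1+L)\|j_k\|.$$
Integration shows that the solution is admissible. Moreover,
$$\|I(\varepsilon N_0)\|\ge\varepsilon Q-\varepsilon\rho\operatorname{Lip}h\ge c\,\omega(\varepsilon)-C\varepsilon.$$
On the other hand, (10) gives $\|I(t)\|\le C(\operatorname{Err}(\varepsilon)+\varepsilon)$. This proves (iii). ∎

To make the bound explicit, let $\Lambda:[0,\infty)\to[1,\infty)$ be a nondecreasing function with
$$\|\Phi_\tau p-\Phi_\tau p'\|\le\Lambda(\tau)\|p-p'\|,\qquad p,p'\in\Gamma,\ \tau\geq 0.\tag{12}$$
We call $\Lambda$ a *sensitivity bound*. The choice $\Lambda(\tau)=e^{L\tau}$ is always possible. Define
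$$E(\varepsilon)=\min_{S=1,2,\dots}\big\{\gamma(S)+\varepsilon S\Lambda(S)\big\}.\tag{13}$$

**Theorem 2 (Explicit rates).** Under Assumptions 1–3, $\operatorname{Err}(\varepsilon)\le CE(\varepsilon)$. Moreover:

(i) If $s\gamma(s)$ is nondecreasing, then $\operatorname{Err}(\varepsilon)=\mathcal O\big(\gamma(\ln(1/\varepsilon))\big)$.

(ii) If $\gamma(s)\le Cs^{-\alpha}$ and $\Lambda(s)\le C(1+s)^q$, where $0<\alpha\le1$ and $q\ge0$, then $\operatorname{Err}(\varepsilon)=\mathcal O(\varepsilon^{\alpha/(\alpha+q+1)})$.

(iii) If $\liminf_{s\to\infty}s\gamma(s)=0$, then $h=0$ on $\Gamma$ and $\operatorname{Err}(\varepsilon)=\mathcal O(\varepsilon)$.

*Proof.* For an integer $S\ge1$ put
$$H_S=\frac1S\sum_{k<S}H\circ\Phi^k,\qquad U_S=\sum_{k<S}\Big(1-\frac{k+1}S\Big)H\circ\Phi^k .$$
Comparing coefficients gives
$$H=H_S+U_S-U_S\circ\Phi.\tag{14}$$
On $\Gamma$ we have $\|H_S\|\le\gamma(S)$ and $\operatorname{Lip}U_S\le S\Lambda(S)\operatorname{Lip}h$. Integrating (14) against a measure of defect at most $\varepsilon$ yields $\omega(\varepsilon)\le CE(\varepsilon)$. Since $E(\varepsilon)\ge\varepsilon$, Theorem 1(i) gives the first claim.

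For (i), take $\Lambda(s)=e^{Ls}$ and $S=\lceil\ln(1/\varepsilon)/(4L)\rceil$. Then $\varepsilon S\Lambda(S)\le C\sqrt\varepsilon$. The monotonicity of $\gamma(s)$ and $s\gamma(s)$ shows that both $\gamma(S)$ and $\sqrt\varepsilon$ are $\mathcal O(\gamma(\ln(1/\varepsilon)))$.

For (ii), take $S=\lceil\varepsilon^{-1/(\alpha+q+1)}\rceil$.

For (iii), let $p\in\Gamma$ and $0<\sigma\le1$. Applying (3) on $[0,\sigma+s]$ and on $[\sigma,\sigma+s]$ gives
$$\Big\|\int_0^\sigma h(\Phi_\tau p)\,d\tau\Big\|\le3s\gamma(s),\qquad s\ge1.$$
The integral therefore vanishes for every such $\sigma$, so $h(p)=0$. Hence $\omega=0$. ∎

**Remark 2.** The decay condition of [1, Theorem 1(ii)] falls under case (iii), so the error there is in fact $\mathcal O(\varepsilon)$. Because [1] assumes (3) on all of $K$, the same argument gives $f(x,z,0)=f_{av}(x)$ on $K$. The next theorem gives first-order closeness for coupled systems.

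**Theorem 3 (First-order closeness).** Let Assumptions 1 and 2 hold.

(i) Let Assumption 3 hold as well. If there is a Lipschitz map $U:\Gamma\to\mathbb R^n$ with
$$H=U-U\circ\Phi,\tag{15}$$
then $\omega(\varepsilon)$ and $\operatorname{Err}(\varepsilon)$ are $\mathcal O(\varepsilon)$. Conversely, such a $U$ exists if $\omega(\varepsilon)=\mathcal O(\varepsilon)$ and $\Gamma$ is the support of a $\Phi$-invariant probability measure.

(ii) If each $\eta(x)$ is a nonconstant periodic orbit in the interior of $M$, then Assumption 3 holds with $\gamma(s)=C/s$, and $\operatorname{Err}(\varepsilon)=\mathcal O(\varepsilon)$.

*Proof.* (i) Integrating (15) gives $\omega(\varepsilon)\le\varepsilon\operatorname{Lip}U$, and Theorem 1(i) applies.

For the converse we adapt the construction of subactions in ergodic optimization, which goes back to Mañé [14]. By Lemma 1, there is $B$ with $\omega(\varepsilon)\le B\varepsilon$ for all $\varepsilon>0$. Then (7) gives $\|\sum_kH(p_k)\|\le B(J+D)$ for every chain. For each coordinate $i$, define
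$$U_i(p)=\sup_{\text{chains}}\Big\{\sum_kH_i(p_k)-BJ-B\|p_0-p\|\Big\}.$$
This function is finite and $B$-Lipschitz. Placing $p$ in front of a chain increases its total jump by $\|p_0-\Phi p\|$. Hence $U_i(p)\ge H_i(p)+U_i(\Phi p)$. By (6), the continuous nonnegative function $U_i-U_i\circ\Phi-H_i$ has zero integral against an invariant measure of full support. It therefore vanishes.

(ii) By Lemma 3, $\Gamma$ is the graph of $\eta$. For $p=(x,z)\in\Gamma$ define
$$f_{av}(x)=\frac1{\Pi(x)}\int_0^{\Pi(x)}f(\Phi_sp,0)\,ds .$$
The value does not depend on $z\in\eta(x)$. By Lemma 3, $\Pi$ is Lipschitz, and above any $x,x'\in X$ there are $p,p'\in\Gamma$ with $\|p-p'\|\le C\|x-x'\|$. Hence $f_{av}$ is Lipschitz on $X$. We extend it to $\mathbb R^n$ by composing with the projection onto $X$. The map
$$U(p)=\int_0^{\Pi(x)}\Big(1-\frac s{\Pi(x)}\Big)h(\Phi_sp)\,ds$$
is then Lipschitz on $\Gamma$. Since $h$ has zero mean on each cycle, $\frac d{d\tau}U(\Phi_\tau p)=-h(\Phi_\tau p)$. Therefore
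$$\int_0^sh(\Phi_\tau p)\,d\tau=U(p)-U(\Phi_sp).$$
This gives both (3) with $\gamma(s)=C/s$ and (15). ∎

**Remark 3 (Infinite time).** Let Assumptions 1–3 hold, and let $K$ be forward invariant for the unforced system. Suppose that $\|x_{av}(t)\|\le r_xe^{-\beta_xt}\|x(0)\|$ for all $x(0)\in X$, where $\beta_x>0$. Choose $T$ with $r_xe^{-\beta_xT}\le1/2$. Theorem 1(i) gives $\|x((k+1)T)\|\le\frac12\|x(kT)\|+C(\varepsilon+\omega(\varepsilon))$. Iterating, and using Theorem 1(i) between these times, we obtain
$$\|x(t)\|\le Ce^{-ct}\|x(0)\|+C(\varepsilon+\omega(\varepsilon)),\qquad t\ge0 .$$
Thus the rates above also bound the residual set in practical exponential stability, the property studied in [2].

**Remark 4 (Non-unique averages).** The rate $E(\varepsilon)$ also holds in the set-valued case left for future work in [1]. Keep Assumptions 1 and 2. Let $F$ be a Lipschitz map on $\mathbb R^n$ with nonempty compact convex values, and replace Assumption 3 by
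$$\operatorname{dist}\Big(\frac1s\int_0^sf(\Phi_\tau p,0)\,d\tau,\ F(x)\Big)\le\gamma(s),\qquad p=(x,z)\in\Gamma,\ s\ge1.$$
Then, for every unforced admissible solution, $x$ is within $CE(\varepsilon)$ of a solution of $\dot x_{av}\in F(x_{av})$, $x_{av}(0)=x(0)$.

To prove this, use (14) with $f(\cdot,0)$ in place of $h$, and sum it along the chain of Lemma 2. By (8) and the telescoping bound (17), the function $y(t)=x(0)+\int_0^tH_S(p_{\lfloor s/\varepsilon\rfloor})\,ds$ satisfies $\|x-y\|\le C\varepsilon S\Lambda(S)$. Hence
$$\operatorname{dist}(\dot y,F(y))\le\delta:=\gamma(S)+C\varepsilon S\Lambda(S).$$
For Lipschitz $F$, Filippov's theorem [15] then provides a solution of the inclusion that starts at $y(0)$ and stays within $C\delta$ of $y$ on $[0,T]$. Minimizing over $S$ gives the claim.

## IV. Examples

The lower bound in Theorem 1(iii) uses inputs. The systems in this section are unforced.

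**Theorem 4 (The rate $E$ is optimal).** Let $\gamma:[1,\infty)\to(0,\infty)$ be nonincreasing and tend to zero, with $s\gamma(s)$ nondecreasing. Let $\Lambda(0)=1$, and let $\ln\Lambda$ be nondecreasing, concave and Lipschitz. There is a system with $n=1$, $m=2$ that satisfies Assumptions 1–3 with this $\gamma$, has sensitivity bound $\pi\Lambda$, and has the following property. For every small $\varepsilon$, some unforced admissible solution satisfies
$$|x(t)-x_{av}(t)|\ge c\,t\,E(\varepsilon),\qquad0\le t\le T .$$
In particular, the rates in Theorem 2(i) and (ii) cannot be improved.

*Proof.* *Construction.* Let $r_j=2^{-j}$ for $j\ge j_0$, where $r_{j_0}<\gamma(1)$. Let $S_j\ge2$ be the least integer with $\gamma(S_j)\le r_j$. Since $s\gamma(s)$ is nondecreasing, $\gamma(S_j)\ge\frac12\gamma(S_j-1)>r_j/2$. The numbers $\delta_j=r_j/(S_j\Lambda(S_j))$ decrease to zero.

Let $M=\eta$ consist of the origin and the circles $\|z\|=r_j$, and let $X=[-Tr_{j_0},Tr_{j_0}]$. The functions $f,g$ will be independent of $x$ and will vanish at $z=0$.

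Fix a circle and drop the index $j$. Let $\psi$ be the continuous $4S$-periodic function that equals $0$ on $[0,S]$, equals $S$ on $[2S,3S]$, and is linear in between. Put
$$V=(1+\psi/S)\,\Lambda(\psi).$$
Choose $\kappa$ so that $\kappa\delta\int_0^{4S}V=2\pi r$. Since this integral lies between $2S\Lambda(S)$ and $8S\Lambda(S)$, we have $\pi/4\le\kappa\le\pi$. Parametrize the circle by $\sigma$ modulo $4S$, with arc length element $\kappa\delta V(\sigma)\,d\sigma$.

Let $\chi$ be the tent function of height $1$ supported on $[2S,3S]$. Its mean over a period is $1/8$. Let $g$ be tangent to the circle in the direction of increasing $\sigma$, and set
$$\|g\|=\kappa\big(\delta V(\sigma)+\min\{\varepsilon,\delta\}\big),\qquad f=\frac r8\Big(\chi(\sigma)-\frac18\Big).$$
At $\varepsilon=0$ we have $d\sigma/d\tau=1$.

*The assumptions.* We have $|f|+\|g\|\le Cr$. With respect to arc length:

- the derivative of $\|g\|$ is $V'/V$, which is bounded by $1+\operatorname{Lip}(\ln\Lambda)$;
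- the derivative of $f$ is bounded by $1/(8\kappa)$;
- the derivative of the unit tangent has norm $1/r$.

Thus $f,g$ are Lipschitz in $(z,\varepsilon)$ on each circle, uniformly in $j$. Points of $M$ with different radii are separated by at least half the larger radius. Hence Assumption 1 holds. Assumption 2 is immediate.

On one circle, the boundary-layer flow multiplies arc length by $V(\sigma+\tau)/V(\sigma)$. This is at most $2\Lambda(\tau)$, because $\ln\Lambda$ is subadditive and $\psi$ is $1$-Lipschitz. Chord lengths are therefore multiplied by at most $\pi\Lambda(\tau)$. Distances between points with different radii are multiplied by at most $3$. So $\pi\Lambda$ is a sensitivity bound.

Since $f$ has zero mean over a period, Assumption 3 holds with $f_{av}=0$:
$$\Big|\frac1s\int_0^sf\,d\tau\Big|\le\frac r8\min\Big\{1,\frac{4S}s\Big\}\le\gamma(S)\min\Big\{1,\frac Ss\Big\}\le\gamma(s).$$

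*The error.* Given a small $\varepsilon$, choose $j$ with $\delta_j\le\varepsilon<\delta_{j-1}$. Taking $S=S_{j-1}$ in (13) gives $E(\varepsilon)\le4r_j$.

On circle $j$ the perturbed motion satisfies $d\tau=\lambda(\sigma)\,d\sigma$, where $\lambda=V/(V+1)$. This function equals $1/2$ on $[0,S]$ and takes its maximum $\lambda_*\ge2/3$ throughout the support of $\chi$. Therefore
$$\int_0^{4S}\Big(\chi-\frac18\Big)\lambda\,d\sigma=\frac18\int_0^{4S}(\lambda_*-\lambda)\,d\sigma\ge\frac S{48}.$$
The period is at most $4S$, so the time average $\bar f$ of $f$ is at least $r_j/1536$. Start at $x=0$ and at a point of the circle where the periodic primitive of $f-\bar f$ is minimal. Then $x_{av}=0$ and $x(t)\ge\bar ft\ge c\,tE(\varepsilon)$.

Finally, if $\Lambda(s)=e^s$, then $E(\varepsilon)\ge\min\{1,\gamma(\ln(1/\varepsilon))\}$. If $\gamma(s)=s^{-\alpha}$ and $\Lambda(s)=(1+s)^q$, then $E(\varepsilon)\ge\varepsilon^{\alpha/(\alpha+q+1)}$. ∎

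The preceding system is only Lipschitz, its domain is disconnected, and the initial condition depends on $\varepsilon$. None of these features is needed for the logarithmic rate when $\gamma(s)=C/s$. Write $z=(\varrho_1e^{i\theta_1},\varrho_2e^{i\theta_2})\in\mathbb R^4$ and consider
$$\begin{aligned}\dot x_1&=\sin\theta_2,&\dot x_2&=1,\\ \varepsilon\dot\theta_1&=\sin\theta_2,&\varepsilon\dot\theta_2&=\sin(\theta_1+x_2),\\ \varepsilon\dot\varrho_1&=1-\varrho_1,&\varepsilon\dot\varrho_2&=1-\varrho_2 .\end{aligned}\tag{16}$$
Take $X=\{\|x\|\le3T\}$, $M=\{1/2\le\varrho_1,\varrho_2\le3/2\}$ and $\eta=\{\varrho_1=\varrho_2=1\}$. Here $f$ and $g$ are real analytic and independent of $\varepsilon$. The boundary layer is a cellular flow, and the drift of $x_2$ opens channels between its cells. This effect of a mean drift is known in fluid dynamics [16].

**Theorem 5 (An analytic system with logarithmic error).** System (16) satisfies Assumptions 1–3, and (3) holds on all of $K$ with $\gamma(s)=2\pi/s$. For the initial condition $x=0$, $\varrho_1=\varrho_2=1$, $\theta_1=\theta_2=\pi/2$, and for each $t\in(0,T]$,
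$$\lim_{\varepsilon\to0}\ \ln(1/\varepsilon)\,\|x(t)-x_{av}(t)\|=\pi t .$$

*Proof.* Assumptions 1 and 2 are clear. Lift the angles to $\mathbb R$, put $\vartheta=\theta_1+x_2$, and let a prime denote $d/d\tau$.

In the boundary layer, $\vartheta'=\sin\theta_2$ and $\theta_2'=\sin\vartheta$. The lines $\vartheta\pm\theta_2\in2\pi\mathbb Z$ are invariant, so $\vartheta$ varies by at most $2\pi$ along any trajectory. Hence $|\int_0^s\sin\theta_2\,d\tau|\le2\pi$. This proves (3) with $f_{av}=(0,1)$, and $x_{av}(t)=(0,t)$.

For $0<\varepsilon\le1$, put $\xi=\pi/2-\theta_2$. Then $\vartheta'=\cos\xi+\varepsilon$ and $\xi'=-\sin\vartheta$. Differentiation and the initial condition give
$$\cos\vartheta=\sin\xi+\varepsilon\xi .$$
Thus $\xi$ never reaches $\pm\pi/2$. It follows that $\xi$ is determined by $\cos\vartheta$, and $\vartheta'$ is a positive $2\pi$-periodic function of $\vartheta$. Squaring gives
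$$\cos^2\xi=\sin^2\vartheta+2\varepsilon\xi\sin\xi+\varepsilon^2\xi^2 .$$
Using $\xi\sin\xi\ge1-\cos^2\xi$ for the lower bound and $|\xi|<\pi/2$ for the upper bound, we get
$$\frac{\sqrt{\sin^2\vartheta+2\varepsilon}}{\sqrt{1+2\varepsilon}}\le\vartheta'\le(1+\sqrt\varepsilon)\sqrt{\sin^2\vartheta+6\varepsilon}.$$
As $a\downarrow0$, we have $\int_0^{2\pi}(\sin^2\vartheta+a)^{-1/2}d\vartheta=2\ln(1/a)+\mathcal O(1)$. So $\vartheta$ increases by $2\pi$ in fast time $\Pi_\varepsilon=2\ln(1/\varepsilon)+\mathcal O(1)$. Since $\dot x_1=\varepsilon\dot\vartheta-\varepsilon$, we conclude that $x_1(t)=2\pi t/\Pi_\varepsilon+\mathcal O(\varepsilon)$, while $x_2(t)=t$. ∎

To make $K$ forward invariant, multiply $f$ in (16) by a smooth function of $x$ with values in $[0,1]$ that equals $1$ for $\|x\|\le2T$ and vanishes on $\partial X$. The solution above is unchanged on $[0,T]$.

## V. Conclusion

Under Assumptions 1–3, the averaging error is controlled by the almost invariant measures of the boundary layer. With inputs and a uniformly interior attracting set, these measures determine the error up to constants and $\mathcal O(\varepsilon)$. The convergence rate of the averages does not determine it alone. For $\gamma(s)=C/s$, the error is $\mathcal O(\varepsilon)$ for interior limit cycles, the optimal order is $\sqrt\varepsilon$ under bounded sensitivity, and the optimal order is $1/\ln(1/\varepsilon)$ in general.

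## VI. Appendix

Fix an integer $\ell\ge1$ with $r_ye^{-\beta_y\ell}\le1/2$.

### Proof of Lemma 1

Monotonicity is clear. Let $\nu$ be a $\Phi$-invariant probability measure on $\Gamma$. If $\operatorname{def}(\mu)\le a\varepsilon$, then $a^{-1}\mu+(1-a^{-1})\nu$ has defect at most $\varepsilon$. By (6), this gives $\omega(a\varepsilon)\le a\,\omega(\varepsilon)$.

For any Lipschitz $u$, scalar or vector valued, telescoping gives
$$\Big\|\sum_{k<N}\big(u(\Phi p_k)-u(p_k)\big)\Big\|\le(J+D)\operatorname{Lip}u.\tag{17}$$
Thus the probability measure $\frac1{N'}\sum_{k<N}\delta_{p_k}+(1-\frac N{N'})\nu$ has defect at most $(J+D)/N'$. Now (5) and (6) give (7). ∎

### Proof of Lemma 2

Put
$$A(\sigma,\tau)=\int_{\varepsilon\sigma}^{\varepsilon\tau}\big(P+L+\|v\|+\|w\|\big)\,dt,$$
so that $A(0,T/\varepsilon)\le(P+L)T+b$. This quantity bounds the integral of $\|dp/d\tau-(0,g(p,0))\|$ over $[\sigma,\tau]$. In particular, it bounds the change in the slow component. For any $p'\in K$, Gronwall's inequality gives
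$$\|p(\sigma+s)-\Phi_sp'\|\le e^{Ls}\big(\|p(\sigma)-p'\|+A(\sigma,\sigma+s)\big).\tag{18}$$

Fix $\tau\in[0,T/\varepsilon]$ and freeze the slow state at its final value $\bar x=x(\varepsilon\tau)$. Put
$$q=\lfloor\tau/\ell\rfloor,\qquad\tau_j=\max\{\tau-j\ell,0\},\qquad d_j=\|z(\varepsilon\tau_j)\|_{\eta(\bar x)}.$$
Apply (18) on $[\tau_{j+1},\tau_j]$ with $p'=(\bar x,z(\varepsilon\tau_{j+1}))$. Together with Assumption 2, this gives
$$d_j\le\tfrac12d_{j+1}+2e^{L\ell}A(\tau_{j+1},\tau),\qquad j<q .$$
For $j=q$ the same inequality holds with $r_y$ in place of $1/2$. Hence
$$\|z(\varepsilon\tau)\|_{\eta(\bar x)}\le2^{-q}r_y\|z(0)\|_{\eta(\bar x)}+2e^{L\ell}\sum_{j=0}^q2^{-j}A(\tau_{j+1},\tau).\tag{19}$$
In the unforced case, $A(\tau_{j+1},\tau)\le\varepsilon(P+L)(j+1)\ell$, and (9) follows.

In general, obtain $p_k$ from $p(k)$ by replacing its fast component with a nearest point of $\eta(x(\varepsilon k))$. Sum (19) over $\tau=0,1,\dots,N$. For fixed $j$, the intervals $[\tau_{j+1},\tau]$ cover almost every point at most $(j+1)\ell$ times. Therefore
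$$\sum_{k=0}^N\|p(k)-p_k\|\le2\ell r_yD+8\ell e^{L\ell}A(0,N)\le C .$$
Now (18), with $\sigma=k$ and $p'=p_k$, gives the second bound in (8). The first follows from
$$\|p_{k+1}-\Phi p_k\|\le\|p_{k+1}-p(k+1)\|+\|p(k+1)-\Phi p_k\|. \qquad ∎$$

### Proof of Lemma 3

*The cycles depend Lipschitz continuously on $x$.* Let $d=\max_{z\in\eta(x)}\|z\|_{\eta(x')}$. Each point of $\eta(x)$ has the form $\phi(\ell,x,z)$ with $z\in\eta(x)$. Comparing it with $\phi(\ell,x',z)$ gives $d\le d/2+e^{L\ell}\|x-x'\|$, which proves the first claim.

Thus $\Gamma$ is the graph of $\eta$. By compactness, $\|g(\cdot,0)\|\ge g_0>0$ on $\Gamma$. The flow on $\Gamma$ is defined for all real times. Since $g$ is Lipschitz, there is $s_0>0$ with
$$\|\Phi_sp-p\|\ge g_0|s|/2,\qquad p\in\Gamma,\ |s|\le s_0.\tag{20}$$
In particular, $\Pi(x)>s_0$.

*The least period is continuous.* Fix $(\bar x,\bar z)\in\Gamma$ and put $\bar\Pi=\Pi(\bar x)$. Let $\Sigma$ be the hyperplane through $\bar z$ orthogonal to $g(\bar x,\bar z,0)$. The cycle $\eta(\bar x)$ is an embedded $C^1$ curve perpendicular to $\Sigma$ at $\bar z$. Therefore
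$$\|y-\bar z\|\le2\|y\|_{\eta(\bar x)}\quad\text{for $y\in\Sigma$ near $\bar z$}.\tag{21}$$
Choose an integer $k\geq1$ with $r_ye^{-\beta_yk\bar\Pi}<1/4$. By transversality, for $(x,y)\in K$ near $(\bar x,\bar z)$, the trajectory $\phi(\cdot,x,y)$ meets $\Sigma$ at a unique time near $k\bar\Pi$. This time and the point of intersection $R(x,y)$ are continuous in $(x,y)$. Assumption 2 and (21) give
$$\|R(\bar x,y)-\bar z\|\le\tfrac12\|y-\bar z\|.$$

Take any sufficiently small closed disc in $\Sigma$ centered at $\bar z$. It lies in $M$, and for $x$ close enough to $\bar x$ the map $R(x,\cdot)$ sends it into itself. Brouwer's theorem gives a fixed point. This point is periodic for (2), so it lies on $\eta(x)$ by Assumption 2. Since the disc can be arbitrarily small, $\eta(x)$ has a period that tends to $k\bar\Pi$ as $x\to\bar x$.

The same argument applies to $k+1$. Subtracting the two periods gives positive integers $j(x)$ with $j(x)\Pi(x)\to\bar\Pi$. These integers are bounded, because $\Pi>s_0$. If $j(x)=j\ge2$ along a sequence tending to $\bar x$, then passing to the limit in $\Phi_{\Pi(x)}p=p$ shows that $\bar\Pi/j$ is a period of $\eta(\bar x)$. This is impossible. Hence $\Pi(x)\to\bar\Pi$.

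*The least period is Lipschitz.* By compactness, $\Pi$ is bounded and uniformly continuous. So $|\Pi(x)-\Pi(x')|\le s_0$ whenever $\|x-x'\|$ is small enough. Choose $p,p'\in\Gamma$ above $x,x'$ with $\|p-p'\|\le C\|x-x'\|$. By (20) and periodicity,
$$\frac{g_0}2|\Pi(x)-\Pi(x')|\le\|\Phi_{\Pi(x)}p'-p'\|\le\|\Phi_{\Pi(x)}p'-\Phi_{\Pi(x)}p\|+\|p-p'\|\le C\|x-x'\|.$$
Since $X$ is convex, $\Pi$ is Lipschitz on $X$. ∎
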